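\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}

\title{\Large\bf A short corrected analysis of the inertial gradient method for differences of Moreau envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang and Zhang smooth the two components of a difference-of-convex (DC) function with different parameters and metrics. They assert that an inertial gradient method for the smoothed function has bounded iterates and square-summable steps. As stated, this is false even for two quadratics on the line. We determine exactly the smoothing parameters for which it is true, and give a short proof based on one subgradient inequality and one use of the descent lemma. The proof also gives the full conclusion in the original parameter range if the subtracted function is Lipschitz, or if both functions are real-valued and the two smoothings are close. In the last case the cluster points yield approximate stationary points, with an error at most linear in the distance between the smoothings.
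\end{abstract}

\section{Introduction}
The subject of this paper is the DC program
\begin{equation}
\inf_{x\in\R^d}\Phi(x),\qquad \Phi=g-f,
\end{equation}
with $g$ and $f$ convex.

Replacing each component by its Moreau envelope is a regularization studied by Hiriart-Urruty \cite{HU}. For a common smoothing parameter, Themelis, Hermans and Patrinos \cite{THP} and Sun and Sun \cite{SS} analysed gradient descent on the resulting function, and Kabgani, Zamani and Ahookhosh \cite{KZA} treated high-order envelopes. Tang and Zhang \cite{TZ}, who credit the use of two parameters to Moudafi \cite{M}, also allowed two metrics $D_1,D_2$, with eigenvalues in $[1/m,m]$. Their smoothing depends on the matrices
\begin{equation}\label{AB}
A=\lambda D_1^{-1},\qquad B=\mu D_2^{-1},\qquad\text{and we put}\quad \Delta=A-B.
\end{equation}

Their main convergence result is \cite[Theorem 3.4]{TZ}. It says that, for coercive $\Phi$ and $\lambda\ge m^2\mu$, the inertial gradient iterates satisfy
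\begin{equation}\label{goal}
\sup_n\|x_n\|<\infty,\qquad \sum_n\|x_{n+1}-x_n\|^2<\infty.
\end{equation}
Their Theorems 3.5 and 3.6 then describe the limit point as $\Delta\to0$.

\emph{The statement \cite[Theorem 3.4]{TZ} is false, so it cannot be proved as printed.} Take $g(x)=x^2$, $f(x)=x^2/2$, $m=\mu=1$ and $\lambda=2$. The smoothed function is $x^2/5-x^2/4$, and the iterates started at $1$ grow geometrically (Example \ref{ex1}). The error is the claim in \cite[Lemma 3.2(ii)]{TZ} that $\lambda\ge m^2\mu$ keeps the smoothed function above $\inf\Phi$.

We prove the following in its place.
\begin{itemize}
\item Conclusion \eqref{goal} holds for all pairs $f,g$ admitted in \cite{TZ} if and only if $\Delta$ is negative definite. Thus $\mu>m^2\lambda$ is sufficient, whereas every choice with $\lambda\ge m^2\mu$ has a counterexample.
\item For $\lambda\ge m^2\mu$, conclusion \eqref{goal} still holds if $f$ is Lipschitz, or if $f,g$ are real-valued and $\Delta$ is small.
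\item For real-valued $f,g$ and bounded $\lambda,\mu$, \cite[Theorem 3.5]{TZ} holds with error $O(\|\Delta\|)$ and without its hypothesis that the iterates converge. We also correct \cite[Theorem 3.6]{TZ}.
\end{itemize}

The ingredients have precedents. Lemma \ref{key} is a two-metric form of the lower bound in \cite[Lemma 4(iii)]{THP}. For equal parameters, conditions for bounded sublevel sets appear in \cite[Proposition 2]{SS}. The energy in Theorem \ref{energy} is the usual one for inertial methods; see Ochs et al.\ \cite{OCBP} and Liang, Fadili and Peyr\'e \cite[Lemmas A.4 and A.5]{LFP}, whose scheme contains the present recursion. Confining iterates to one component of a sublevel set is also a familiar device; see for example \cite{DGB}. What we add is the role of the sign of $\Delta$, a barrier that survives when the smoothed function is unbounded below, and the counterexamples. No result of these papers or of \cite{TZ} is used in the proofs.

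Section 2 recalls the Moreau envelope. Section 3 bounds the smoothed function from below and analyses the algorithm. Section 4 shows that the added hypotheses cannot be omitted.

\section{Some definitions and lemmas}
For $m\ge1$, let $M_m$ be the set of symmetric $d\times d$ matrices with spectrum in $[1/m,m]$. The symbols $\preceq$ and $\prec$ refer to the order of quadratic forms. For $M\succeq0$ put $\|u\|_M^2=\ip{u}{Mu}$, so that
\begin{equation}\label{psd}
\|Mu\|^2\le\|M\|\,\|u\|_M^2 .
\end{equation}
We use three textbook facts. The subdifferential of a convex function is monotone. A real-valued convex function on $\R^d$ has subgradients everywhere, and both the function and its subgradients are bounded on bounded sets \cite[Theorem 24.7]{R}. Finally, if $\nabla F$ is $L$-Lipschitz, the descent lemma \cite{B} gives
\[
F(x+u)\le F(x)+\ip{\nabla F(x)}{u}+\tfrac L2\|u\|^2 .
\]

\begin{definition}
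Let $h:\R^d\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $A=\lambda D^{-1}$ with $\lambda>0$ and $D\in M_m$. The Moreau envelope of $h$ is
\[
h_A(x)=\min_w\big\{h(w)+\tfrac12\|w-x\|_{A^{-1}}^2\big\}.
\]
The unique minimizer $p$ is the proximal point of $x$. With $y=A^{-1}(x-p)$, optimality gives
\begin{equation}\label{prox}
x=p+Ay,\qquad y\in\partial h(p),\qquad h_A(x)=h(p)+\tfrac12\|y\|_A^2 .
\end{equation}
\end{definition}

The next lemma is classical; we include the proof.

\begin{lemma}\label{env}
{\rm(i)} $\nabla h_A(x)=y$, and $\nabla h_A$ is $(m/\lambda)$-Lipschitz.

{\rm(ii)} If $\xi\in\partial h(x)$, then $\|y\|\le m\|\xi\|$ and $h(x)-\frac12\|\xi\|_A^2\le h_A(x)\le h(x)$.
\end{lemma}
\begin{proof}
(i) Let $p',y'$ correspond to $x'$. Monotonicity gives
\[
\ip{y'-y}{x'-x}\ge\|y'-y\|_A^2\ge(\lambda/m)\|y'-y\|^2,
\]
so $x\mapsto y$ is $(m/\lambda)$-Lipschitz. The subgradient inequalities for the two terms of $h_A$ in \eqref{prox} add up to $h_A(x')-h_A(x)\ge\ip{y}{x'-x}$. By symmetry this difference is at most $\ip{y'}{x'-x}$. Hence $\nabla h_A(x)=y$.

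(ii) Monotonicity gives $\ip{\xi-y}{Ay}\ge0$, so $\|y\|_A\le\|\xi\|_A$ and $\|y\|\le m\|\xi\|$. Also
\[
h(x)\ge h_A(x)\ge h(x)-\ip{\xi}{Ay}+\tfrac12\|y\|_A^2\ge h(x)-\tfrac12\|\xi\|_A^2.\qedhere
\]
\end{proof}

\begin{definition}[{\cite[Definition 2.6]{TZ}}]\label{eps}
A point $q$ is an $\epsilon$-approximation of $p$, relative to $x$, if each of the functions $g+\frac12\|\cdot-x\|^2_{A^{-1}}$ and $f+\frac12\|\cdot-x\|^2_{B^{-1}}$ takes values at $p$ and $q$ that differ by at most $\epsilon$.
\end{definition}

\section{Main result}
\subsection{Some lower bounds for the difference of Moreau envelopes}
We keep the standing hypotheses of \cite{TZ}, with $\Phi=+\infty$ outside $\dom g$.

\medskip\noindent{\bf ASSUMPTION}
\begin{itemize}
\item[(A1)] $f,g$ are proper, convex and lower semicontinuous, with $\dom g\subset\dom f$.
\item[(A2)] $\Phi\ge\phi(\|\cdot\|)+\beta$ for some $\beta\in\R$ and some continuous nondecreasing $\phi$ with $\phi(0)=0$ and $\phi(t)\to\infty$ as $t\to\infty$.
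\item[(A3)] $D_1,D_2\in M_m$.
\end{itemize}
Let $\lambda,\mu>0$ be arbitrary and let $A,B,\Delta$ be as in \eqref{AB}. The smoothed function, called $\Phi_{\lambda,\mu}$ in \cite{TZ}, is
\[
F=g_A-f_B .
\]
Given $x$, we always write $p,q$ for its proximal points with respect to $g,f$, and $y,z$ for $\nabla g_A(x),\nabla f_B(x)$. Thus
\begin{equation}\label{pq}
x=p+Ay=q+Bz,\qquad y\in\partial g(p),\qquad z\in\partial f(q),\qquad \nabla F(x)=y-z .
\end{equation}
By Lemma \ref{env}, $\nabla F$ is Lipschitz with constant $L=m/\lambda+m/\mu$.

\begin{lemma}\label{key}
For every $x\in\R^d$,
\begin{equation}\label{lower}
F(x)\ge\Phi(p)+\tfrac12\|y-z\|_A^2-\tfrac12\ip{z}{\Delta z}.
\end{equation}
\end{lemma}
\begin{proof}
Insert $f(q)\le f(p)+\ip{z}{q-p}=f(p)+\ip{z}{Ay-Bz}$ into
\[
F(x)=g(p)+\tfrac12\|y\|_A^2-f(q)-\tfrac12\|z\|_B^2
\]
and complete the square.
\end{proof}

\begin{lemma}\label{barrier}
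{\rm(i)} If $\Delta\prec0$, or if $f$ is Lipschitz on $\R^d$, then the sublevel sets of $F$ are bounded.

{\rm(ii)} Let $f$ be real-valued and $r>0$. There are $R>r$ and $\delta>0$, depending only on $f,g,m,r$, such that $F>r$ on the sphere $\|x\|=R$ whenever $\lambda,\mu\le r$ and $\Delta\preceq\delta I$.
\end{lemma}
\begin{proof}
(i) On a sublevel set $z$ is bounded: by \eqref{lower} and $\Phi\ge\beta$ in the first case, and by $z\in\partial f(q)$ in the second. Then \eqref{lower} and (A2) bound $p$ and $y$, hence $x=p+Ay$.

(ii) Here ``bounded'' means bounded in terms of $f,g,m,r$ alone. Let $0<\delta\le1$ and $N=\delta I-\Delta\succeq0$. The matrices $A,B,N$ have norm at most $1+mr$. Consider the points $x$ with
\begin{equation}\label{two}
F(x)\le r\qquad\text{and}\qquad\delta\|z\|^2\le1 .
\end{equation}
For these, $\|\delta z\|\le1$, and \eqref{lower} gives
\[
\Phi(p)+\tfrac12\|y-z\|_A^2+\tfrac12\|z\|_N^2\le r+\tfrac12 .
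\]
By (A2) and \eqref{psd}, every term of $q=p+A(y-z)-Nz+\delta z$ is bounded. Hence so are $z\in\partial f(q)$ and $x=q+Bz$. Thus \eqref{two} implies $\|x\|<R$ for some $R>r$ independent of $\delta$.

On the sphere $\|x\|=R$, Lemma \ref{env}(ii) gives $\|z\|\le C$ with $C$ depending only on $f,m,R$. Take $\delta=1/(1+C^2)$. Then the second condition in \eqref{two} holds on the whole sphere, so the first holds nowhere on it.
\end{proof}

\subsection{Algorithms and approximation analysis}
As in \cite{TZ}, put $\eta=(m+m^3)(1/\lambda+1/\mu)$. Note that $\eta=(1+m^2)L\ge2L$.

\medskip\noindent{\bf Algorithm (inertial gradient method)}

\noindent{\bf Initialization:} Choose $x_0,x_1\in\R^d$ and numbers satisfying
\begin{equation}\label{par}
0\le\theta_n\le\theta\le1,\qquad 0<\gamma<\frac4{1+2\theta},\qquad s=\frac\gamma\eta .
\end{equation}
{\bf Iterative Step:} For $n\ge1$ set
\begin{equation}\label{alg}
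w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=x_n-s\nabla F(w_n).
\end{equation}

This covers both methods of \cite{TZ}. Their inertial method assumes, for a certain $\eta_1\ge0$ and $\gamma_n\in(0,1)$, that
\[
\frac{2\eta}{5\eta+2\eta_1}\le\gamma<1,\qquad 0<\theta_n\le\frac{2(1-\gamma)\eta\gamma_n}{\gamma(2\eta_1+3\eta)} .
\]
These conditions give $\theta_n\le\gamma_n<1$, so \eqref{par} holds with $\theta=1$. Their gradient descent method is the case $\theta=0$, $0<\gamma<2$. Their stopping test $\nabla F(w_n)=0$ only truncates the sequence, and we omit it.

\begin{theorem}\label{energy}
Assume {\rm(A1)--(A3)}, \eqref{par} and \eqref{alg}. Put
\[
E_n=F(x_n)+\frac{L\theta}2\|x_n-x_{n-1}\|^2,\qquad \kappa=\frac1s-\frac{L(1+2\theta)}2 .
\]
Then $\kappa>0$, and for $n\ge1$,
\begin{equation}\label{dec}
E_{n+1}\le E_n-\kappa\|x_{n+1}-x_n\|^2,\qquad F\le E_n\ \text{ on the segment }[x_n,x_{n+1}].
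\end{equation}
Unless $F(x_n)\to-\infty$, we have $\sum_n\|x_{n+1}-x_n\|^2<\infty$ and $\nabla F(x_n)\to0$.
\end{theorem}
\begin{proof}
Since $1/s\ge2L/\gamma$, \eqref{par} gives $\kappa>0$. Let $u=x_{n+1}-x_n$ and $v=x_n-x_{n-1}$. As $\nabla F(w_n)=-u/s$,
\[
\ip{\nabla F(x_n)}{u}\le-\frac{\|u\|^2}s+L\theta_n\|u\|\|v\|
\le-\frac{\|u\|^2}s+\frac{L\theta_n}2\big(\|u\|^2+\|v\|^2\big).
\]
For $0\le t\le1$, the descent lemma and $t^2\le t$ therefore give
\begin{equation}\label{seg}
F(x_n+tu)\le F(x_n)+\frac{L\theta_n}2\|v\|^2-t\Big(\frac1s-\frac{L(1+\theta_n)}2\Big)\|u\|^2 .
\end{equation}
The right side is at most $E_n-t(\kappa+L\theta/2)\|u\|^2$, which proves \eqref{dec}.

If $E_n\to-\infty$, then $F(x_n)\to-\infty$. Otherwise $E_n$ converges, and summing \eqref{dec} shows that the steps are square-summable. Then $\nabla F(w_n)\to0$ and $w_n-x_n\to0$, so $\nabla F(x_n)\to0$.
\end{proof}

The following is the corrected form of \cite[Theorem 3.4]{TZ}.

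\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}, \eqref{par}, \eqref{alg} and one of the following:
\begin{itemize}
\item[\rm(a)] $\Delta\prec0$;
\item[\rm(b)] $f$ is Lipschitz on $\R^d$;
\item[\rm(c)] $f$ is real-valued and $\Delta\preceq0$;
\item[\rm(d)] $f,g$ are real-valued, $\lambda,\mu\le\Lambda$ and $\Delta\preceq\delta I$. Here $\Lambda>0$ is arbitrary, and $\delta>0$ is a suitable constant depending only on $f,g,m,\Lambda,x_0,x_1$.
\end{itemize}
Then $\{x_n\}$ is bounded and $\sum_n\|x_{n+1}-x_n\|^2<\infty$; in particular it is asymptotically regular. At every cluster point $x^*$, the vectors in \eqref{pq} satisfy
\begin{equation}\label{stat}
y=z\in\partial g(p)\cap\partial f(q),\qquad q-p=\Delta y .
\end{equation}
In case {\rm(d)}, $\|x^*\|\le R$ for a constant $R$ depending on the same data as $\delta$.
\end{theorem}
\begin{proof}
It suffices to bound the iterates. Then $F(x_n)$ is bounded, and the rest follows from Theorem \ref{energy} and \eqref{pq}.

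In cases (a) and (b), use $F(x_n)\le E_1$ and Lemma \ref{barrier}(i).

In cases (c) and (d), take $r\ge\max\{\lambda,\mu,\|x_2\|,E_2\}$, and take $R,\delta$ from Lemma \ref{barrier}(ii). The polygonal path through $x_2,x_3,\dots$ starts inside the sphere $\|x\|=R$. By \eqref{dec} we have $F\le r$ on the path, while $F>r$ on the sphere. So the path stays inside.

For (d) we must also choose $r$ in terms of $f,g,m,\Lambda,x_0,x_1$ alone. By Lemma \ref{env}(ii), $F$ and $\nabla F$ are bounded on each ball, uniformly in $\lambda,\mu\le\Lambda$ and $D_i\in M_m$. Moreover $\|w_1\|\le\|x_0\|+2\|x_1\|$, and $\kappa>0$ gives $s<2/L\le\Lambda$. This bounds $x_2=x_1-s\nabla F(w_1)$ and $E_2\le F(x_2)+\Lambda\|\nabla F(w_1)\|^2$ as required.
\end{proof}

\begin{remark}
The argument in \cite{TZ} uses a second curvature constant $\eta_1$ and unrolls a recursion under the extra assumption $\sup_n\gamma_n<1$. It then treats two cases, in each of which $F(x_n)$ is assumed monotone. None of these steps is needed here. Since $L\le\eta$, \eqref{seg} with $t=1$ also implies the inequality of \cite[Theorem 3.3]{TZ}. With $\theta=0$ we recover the monotonicity in \cite[Theorem 3.7]{TZ} and, in cases (a)--(d), its boundedness assertion.
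\end{remark}

\begin{theorem}\label{approx}
In case {\rm(d)} of Theorem \ref{main} there is a constant $K$, depending only on $f,g,m,\Lambda,x_0,x_1$, such that the proximal points $p,q$ of every cluster point $x^*$ satisfy
\begin{gather}
\|q-p\|\le K\|\Delta\|,\qquad 0\le\Phi(q)-\Phi(p)\le2K^2\|\Delta\|,\label{a1}\\
|F(x^*)-\Phi(p)|\le\tfrac32K^2\|\Delta\|,\qquad |F(p)-\Phi(p)|\le\tfrac m2K^2\max\{\lambda,\mu\}.\label{a2}
\end{gather}
Moreover, $q$ is an $\epsilon$-approximation of $p$ relative to $x^*$ whenever
\begin{equation}\label{a3}
\epsilon\ge2K^2\|\Delta\|+\frac{mK^2\|\Delta\|^2}{2\min\{\lambda,\mu\}} .
\end{equation}
\end{theorem}
\begin{proof}
Since $\|x^*\|\le R$, Lemma \ref{env}(ii) bounds $y$. So $p=x^*-Ay$ and $q=x^*-By$ lie in a ball depending only on the listed data. Let $K$ bound the subgradients of $f$ and $g$ on that ball. Then both functions are $K$-Lipschitz there and $\|y\|\le K$, so \eqref{stat} gives $\|q-p\|\le K\|\Delta\|$.

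Again by \eqref{stat}, the numbers
\[
a=g(q)-g(p)-\ip{y}{q-p},\qquad b=f(p)-f(q)-\ip{y}{p-q}
\]
are nonnegative. Their sum is $\Phi(q)-\Phi(p)\le2K\|q-p\|$, which proves \eqref{a1}. The first bound in \eqref{a2} follows from
\[
F(x^*)-\Phi(p)=f(p)-f(q)+\tfrac12\ip{y}{\Delta y},
\]
and the second from Lemma \ref{env}(ii) applied to $g$ and $f$ at $p$. Finally, the two differences in Definition \ref{eps} have absolute values $a+\frac12\|q-p\|^2_{A^{-1}}$ and $b+\frac12\|q-p\|^2_{B^{-1}}$. Both are at most the right side of \eqref{a3}.
\end{proof}

\begin{remark}
By \eqref{stat} and \eqref{a1}, $p$ is a $K\|\Delta\|$-stationary point of $\Phi$ in the sense of \cite[Definition 1]{SS}. The point $x^*$ moves with the parameters, but $K$ does not. Hence \eqref{a1} gives the conclusion $\Phi(q)-\Phi(p)\to0$ of \cite[Theorem 3.5]{TZ} as $\Delta\to0$. If also $\lambda,\mu$ stay away from $0$, \eqref{a3} gives the $\epsilon$-approximation claim of \cite[Theorem 3.6]{TZ}. The other claim of that theorem, $F(p)-\Phi(p)\to0$, is false (Example \ref{ex3}). The bounds \eqref{a2} give two repairs: evaluate $F$ at $x^*$, or let $\lambda,\mu\to0$.
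\end{remark}

\section{Examples}
All the examples satisfy (A1)--(A3). In the first and the third, $d=m=D_1=D_2=1$.

\begin{example}[Both parts of \eqref{goal} can fail]\label{ex1}
Let $\lambda>\mu$, $c>1/(2\lambda-2\mu)$, $g(x)=cx^2$ and $f(x)=cx^2/2$. Then
\[
F(x)=\frac{x^2}{2\lambda+1/c}-\frac{x^2}{2\mu+2/c}=-\frac\sigma2x^2\qquad\text{with }\sigma>0 .
\]
Start from $x_0=x_1=1$, with any $s>0$ and $\theta_n\ge0$. By induction $w_n\ge x_n\ge1$ and $x_{n+1}-x_n\ge s\sigma x_n$. So the iterates and the steps both tend to infinity, and the stopping test is never met. This disproves \cite[Theorems 3.4 and 3.7]{TZ}.

The constant $\delta$ in case (d) must depend on the starting points. To see this, take $g(x)=2x^4$, $f(x)=x^4$ and any $\lambda>\mu$. Since $x=p+8\lambda p^3=q+4\mu q^3$, we have $p,q=o(x)$ and $F'(x)/x\to1/\lambda-1/\mu<0$ as $x\to\infty$. The same induction gives divergence from all large $x_0=x_1$.
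\end{example}

\begin{example}[Condition (a) is sharp]\label{ex2}
Let $d$ and the smoothing parameters be arbitrary, with $\Delta$ not negative definite. This includes every choice with $\lambda\ge m^2\mu$, because then $A\succeq(\lambda/m)I\succeq m\mu I\succeq B$. Choose a unit vector $e$ with $\ip{e}{\Delta e}\ge0$, and put
\[
f(x)=\begin{cases}-2\sqrt{\ip{e}{x}},&\ip{e}{x}\ge0,\\ +\infty,&\text{otherwise,}\end{cases}
\qquad g(x)=f(x)+\tfrac12\|x\|^2 .
\]
Suppose $\nabla F(x)=0$, so that \eqref{stat} holds at $x$. Neither function has a subgradient on the boundary of the half-space. Hence $a=\ip{e}{p}$ and $b=\ip{e}{q}$ are positive, and
\[
y=-b^{-1/2}e=-a^{-1/2}e+p .
\]
Taking the inner product with $e$ gives $a^{-1/2}-b^{-1/2}=a>0$, so $b>a$. But $b-a=\ip{e}{\Delta y}=-b^{-1/2}\ip{e}{\Delta e}\le0$, a contradiction.

Thus $F$ has no stationary point. By Theorem \ref{energy} the iterates have no cluster point, so $\|x_n\|\to\infty$ from every start. The example also shows that the requirement of real values cannot be deleted from (c) or (d).
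\end{example}

\begin{example}[Limits of the approximation statements]\label{ex3}
Let $f(x)=x$, so that $f_B(x)=x-\mu/2$. For both choices of $g$ below, $F$ has a single stationary point $x^*$, and $x_n\to x^*$ by Theorem \ref{main}(b).

If $g$ is the indicator function of $\{0\}$, then $x^*=\lambda$, $p=0$ and $q=\lambda-\mu$. So $\Phi(q)-\Phi(p)=+\infty$ whenever $\lambda>\mu$, and \cite[Theorem 3.5]{TZ} fails for extended-valued $g$.

If $g(x)=x^2/2$, then $x^*=1+\lambda$, $p=1$, $q=1+\lambda-\mu$ and
\[
F(p)-\Phi(p)=\frac\mu2-\frac\lambda{2(1+\lambda)} .
\]
This equals $1/4$ at $\lambda=\mu=1$, where $\Delta=0$, contrary to \cite[Theorem 3.6]{TZ}. The second difference in Definition \ref{eps} is $(\lambda-\mu)^2/(2\mu)$, which tends to $1/2$ along $\mu=\lambda^2\to0$. So the last term of \eqref{a3} is needed.
\end{example}

\section{Conclusion}
The convergence theorem of \cite{TZ} fails under its printed condition $\lambda\ge m^2\mu$. It holds for the whole class (A1)--(A2) exactly when $\lambda D_1^{-1}\prec\mu D_2^{-1}$, and the proof reduces to the inequalities \eqref{lower} and \eqref{seg}. For real-valued components, the same inequalities allow a small mismatch of either sign between the two smoothings. Both gradient methods then produce approximate stationary points of $\Phi$, with an error at most proportional to that mismatch.

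\end{document}
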